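\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\renewcommand{\Pr}{\mathrm{Pr}}
\newcommand{\Xb}{\bar X}
\newcommand{\Yb}{\bar Y}
\newcommand{\Uh}{\hat U}
\newcommand{\Oh}{\hat O}
\newcommand{\Ot}{\tilde O}
\newcommand{\Sh}{\hat\Sigma}
\newcommand{\rs}{\mathrm{rs}}
\newcommand{\RE}{\mathrm{RE}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Balancing Every Risk Set in Trials with Time-to-Event Endpoints:
The Same Null Law and a Guaranteed Gain in Power}
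\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weights that balance the arms of a randomized trial at baseline reproduce the
augmented log-rank test. That test, however, compares risk sets, and baseline
weights balance only the first one. We ask what happens when the weights are
recomputed in every risk set. Stable balancing, entropy balancing and propensity
weights then all reproduce Aalen's additive-hazards score, which tests the
conditional null and has the same limiting null law as the unadjusted log-rank
process. Its drift, on the other hand, can only increase as covariates are added,
whenever treatment acts by a common change of time scale. This class contains the
Cox, frailty, accelerated failure time and linear transformation models, and the
covariate--outcome relation needs no model. Up to an additive effect, it is
exactly the class in which the guarantee holds at all times and for all
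covariates. With equal censoring in the two arms, a clipped version of the test
keeps the guarantee up to $O(p/n+n^{-1/4})$ for $p$ arbitrary covariates, which
may be learned from the trial itself, and the term $p/n$ is sharp. Under
proportional hazards, one test is therefore never asymptotically less powerful
than the log-rank test and, if the learned risk score is consistent and
nonconstant, is strictly more powerful than every baseline augmentation of it.
\end{abstract}

\section{Introduction}

Prognostic covariates can make a survival trial more powerful, and two kinds of
test are commonly used to exploit them. The robust Cox score test
\citep{kong1997} is efficient when its working model is right, but can be less
powerful than the unadjusted log-rank test when the model is wrong. The
\emph{augmented} log-rank test \citep{lu2008,ye2024} never loses power
asymptotically. It only reduces variance, however, and does not repair the
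attenuation of the treatment effect that patient heterogeneity causes
\citep{lagakos1984}. This remains so for machine-learning augmentation
\citep{zhang2025} and for recent corrections for many covariates
\citep{krotka2026,zhu2026}. Even stratification, the simplest conditional
adjustment, comes without a general guarantee: \citet[Section~4]{ye2024} call the
comparison of the stratified and unstratified log-rank tests a standing problem.

\emph{Balancing weights} offer another way to adjust
\citep{hainmueller2012,zubizarreta2015,irish2026}. \citet{zhang2026} proved that
stable balancing weights (SBW), entropy balancing (EB) and inverse probability
weights (IPW), computed once at baseline, all give the augmented log-rank score to
first order. Yet the log-rank test never compares the arms at baseline. It compares
the subjects still at risk at each event time, and these groups lose their balance
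as subjects leave. What does one obtain by balancing them?

In this paper, we show that risk-set balancing has the advantages of both kinds of
test. The weights reproduce the score that \citet{aalen1989} proposed for his
additive model (Theorem~\ref{thm:bridge}). The null law is unchanged, and the drift
increases by an explicit nonnegative amount for a large class of treatment effects
(Theorem~\ref{thm:gain}) that cannot be enlarged (Theorem~\ref{thm:converse}). The
guarantee extends to $o(n)$ covariates with no moment, leverage or sparsity
condition (Theorem~\ref{thm:many}), and it is compatible with full efficiency in the
Cox model (Corollary~\ref{cor:oracle}). The price is that the hypothesis tested is
the conditional null, as it is for the stratified and Cox score tests.

The limiting statistic is not new, and neither is the invariance of its variance.
The closest work is that of \citet{vansteelandt2014}, who showed that covariates do
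not change the asymptotic variance of Aalen's estimator in a randomized trial, even
under misspecification. They concluded that the main reasons to adjust lie
elsewhere, for example in informative censoring. Our contribution is the power
theory: a gain is present, it lies entirely in the drift, and it requires no
additive model.

Section~\ref{sec:background} fixes notation and recalls the benchmarks.
Section~\ref{sec:route} contains the main results. Section~\ref{sec:practice} draws
practical consequences, Section~\ref{sec:example} works out an example, and
Section~\ref{sec:discussion} discusses limitations. The proofs are in the
Supplementary Material.

\section{Background: Baseline Adjustment for Survival Endpoints}
\label{sec:background}

\subsection{Trial setup, notation, and hypotheses}

Subjects $i=1,\dots,n$ are independent and identically distributed. Let $W_i$
collect all baseline characteristics, including unobserved frailties, and let $X_i$
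be an observed vector-valued function of $W_i$. The assignment
$A_i\sim\mathrm{Bernoulli}(\pi)$, $0<\pi<1$, is independent of $W_i$; put
$q=\pi(1-\pi)$. With failure time $T_i^*$, censoring time $C_i$ and horizon $\tau$,
we observe $T_i=\min(T_i^*,C_i,\tau)$ and $\delta_i=\mathbf 1\{T_i=T_i^*\}$. Write
$Y_i(t)=\mathbf 1\{T_i\ge t\}$, $N_i(t)=\delta_i\mathbf 1\{T_i\le t\}$ and
$\Yb=n^{-1}\sum_iY_i$.

\begin{condition}[Hazards and censoring]\label{cond}
$T^*$ and $C$ are independent given $(A,W)$, and for a constant $K$ the following
hold on $[0,\tau]$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item The hazard given $W$ is $\lambda(t,W)\in[K^{-1},K]$ in arm $0$, and in arm $1$
it is
\[
\lambda(t,W)\{1+\varepsilon s(t,W)+\varepsilon^2r_\varepsilon(t,W)\},
\qquad \varepsilon=\theta/\sqrt n,\quad |s|,|r_\varepsilon|\le K.
\]
\item $\Pr(C\ge t\mid A=j,W)=g_j(t)G(t,W)\ge K^{-1}$ for left-continuous survival
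functions $g_0$, $g_1$ and $G(\cdot,W)$.
\end{enumerate}
\end{condition}

Part (b) is the censoring assumption of \citet{kong1997}. We speak of \emph{equal
censoring} when $g_0=g_1$. The null hypothesis $H_0$ is $\theta=0$, and a fixed
$\theta\ne0$ gives a local alternative. The first-order change in the cumulative
hazard is
\[
\psi(t,W)=\int_0^t\lambda(u,W)s(u,W)\,du .
\]
Population quantities are computed under $H_0$ unless a subscript $\theta$ appears.
Let $y(t)=\E Y(t)$, $\mu(t)=\Pr\{A=1\mid Y(t)=1\}$ and $\omega=\mu(1-\mu)y$. The
symbols $\E_t$, $\Var_t$ and $\Cov_t$ refer to the law of $W$ given $Y(t)=1$, with
functions of time evaluated at $t$. Let $\Pi_t$ be the least-squares projection onto
$(1,X)$ under this law. By (b), $A$ and $W$ are independent given $Y(t)=1$ under
$H_0$.

\subsection{The unadjusted and baseline-balanced log-rank tests}

The unadjusted log-rank score up to time $t$, scaled by $\sqrt n$, has limiting
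variance $v(t)$ and drift $\theta m_0(t)$, where
\begin{equation}\label{eq:m0}
v(t)=\int_0^t\omega\,\E_u\lambda\,du,\qquad
m_0(t)=\int_0^t\omega\{\E_u(\lambda s)-\Cov_u(\psi,\lambda)\}\,du .
\end{equation}
The usual estimator $\hat\sigma^2_{\rm unadj}$ is consistent for $v(\tau)$. The
covariance in \eqref{eq:m0} is the attenuation: a beneficial treatment keeps frail
subjects at risk, and their events hide part of the benefit.

Under equal censoring, an augmented score has influence function
$(A-\pi)\{O-f(X)\}$, where $O=\delta-\int_0^T\E_u\lambda\,du$. Its drift is still
$\theta m_0(\tau)$. Baseline balancing corresponds to the best linear $f$
\citep{ye2024,zhang2026}, so its efficiency relative to the unadjusted test is
\begin{equation}\label{eq:REaug}
\RE_{\rm aug}=\frac{D}{D-c_X^\top\Sigma_X^{-1}c_X},\qquad
c_X=\int_0^\tau y\,\Cov_t(X,\lambda)\,dt,
\end{equation}
with $D=\Pr(\delta=1)$ and $\Sigma_X=\Var(X)$.

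\section{A Risk-Set Route and Its Guaranteed Gain}\label{sec:route}

Until Section~\ref{sec:many}, $X$ is bounded, has fixed dimension, and satisfies
$\Sigma_X\succ0$.

\subsection{Risk-set weights and the weighted score}

Among the subjects at risk at $t$, let $R(t)$ be the treated fraction, $\Xb(t)$ and
$\Sh(t)$ the mean and covariance of $X$, and $\Xb_j(t)$ the mean in arm $j$. We treat
this risk set as a new trial. Within each arm, SBW and EB minimize $\sum(h_i-1)^2$
and $\sum h_i\log h_i$, respectively, over nonnegative weights that average to one
and give $X$ the weighted mean $\Xb(t)$. IPW fits
$\operatorname{logit}e_i=\operatorname{logit}R(t)+\gamma^\top\{X_i-\Xb(t)\}$ by
maximum likelihood and sets $h_i=A_iR/e_i+(1-A_i)(1-R)/(1-e_i)$. The weighted score is
\[
\Uh_h(t)=\frac1n\sum_i\int_0^th_i(u)\{A_i-R^{(h)}(u)\}\,dN_i(u),\qquad
R^{(h)}=\frac{\sum_ih_iA_iY_i}{\sum_ih_iY_i}.
\]
The following is a time-dependent version of the regularity notion of
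\citet{zhang2026}.

\begin{definition}[Risk-set regularity]
Weights are \emph{risk-set regular} if, under $H_0$ and uniformly over $t\le\tau$ and
over the subjects at risk,
\begin{equation}\label{eq:regular}
h_i(t)=1+\{X_i-\Xb(t)\}^\top\Sh(t)^{-1}\{\Xb(t)-\Xb_{A_i}(t)\}+o_p(n^{-1/2}).
\end{equation}
\end{definition}

\begin{proposition}[Examples]\label{prop:weights}
Under Condition~\ref{cond}, the SBW, EB and IPW weights exist for all $t\le\tau$ with
probability tending to one, and they are risk-set regular.
\end{proposition}

\subsection{Risk-set weights reproduce Aalen's score}

Let $Q_t$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that vanish
off the risk set and are orthogonal to the constant vector and to each covariate
column. Thus $Q_tA$ is the residual from regressing treatment on the covariates within
the risk set. With $N=(N_1,\dots,N_n)^\top$, define
\begin{equation}\label{eq:Urs}
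\Oh(t)=\int_0^tQ_u\,dN(u)\in\mathbb R^n,\qquad \Uh_\rs(t)=\frac1nA^\top\Oh(t).
\end{equation}
Then $n\Uh_\rs(\tau)$ is the numerator of the test of \citet{aalen1989}. It is the
log-rank numerator when there are no covariates, and the stratified log-rank numerator
when $X$ codes strata.

\begin{theorem}[First-order equivalence]\label{thm:bridge}
Under Condition~\ref{cond}, risk-set regular weights satisfy
$\sup_{t\le\tau}|\Uh_h(t)-\Uh_\rs(t)|=o_p(n^{-1/2})$ for every fixed $\theta$.
\end{theorem}

There is also an exact version. If $Q_tA\ne0$, the possibly negative weights
$h_i(t)=(Q_tA)_i/\{A_i-R(t)\}$ equalize the covariate means of the two arms and give
$R^{(h)}=R$, so that $\Uh_h=\Uh_\rs$. They are the implied regression weights of
\citet{chattopadhyay2023}, formed within the risk set.

\subsection{The same null law with a larger drift}

\begin{definition}[Clock effect]
The treatment has a \emph{clock effect} if there are nonrandom functions $\kappa\ge0$
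and $a$ such that, for each $t\in(0,\tau]$,
\begin{equation}\label{eq:clock}
\psi(t,W)=\kappa(t)\lambda(t,W)+a(t)\qquad\text{almost surely}.
\end{equation}
\end{definition}

The name comes from the case $a=0$. It arises when a treated subject's survival
function at $t$ is the same subject's control survival function at
$t+\varepsilon\kappa(t)$. Subject to the bounds in Condition~\ref{cond}, the following
are clock effects.
\begin{enumerate}[nosep]
\item Cox and frailty models $\lambda_0(t)Z(W)e^{\varepsilon\beta(t)A}$, with any
relative risk $Z$ and any constant, delayed or waning $\beta\ge0$. Here
$\kappa(t)=\int_0^t\beta\lambda_0\,du/\lambda_0(t)$.
\item Accelerated failure time effects, with any smooth conditional law of $T^*$ in
the control arm. Here $\kappa(t)=t$.
\item Linear transformation models $H(T^*)=-\varepsilon A+f(W)+\text{error}$, such as
proportional odds. Here $\kappa=1/H'$.
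\item Additive effects common to all subjects. Here $\kappa=0$.
\end{enumerate}
The definition restricts how the treatment effect varies between subjects. It imposes
no model for how the hazard depends on $X$.

\begin{theorem}[Guaranteed gain]\label{thm:gain}
Under Condition~\ref{cond}, $\sqrt n\,\Uh_\rs$, and $\sqrt n\,\Uh_h$ for any risk-set
regular weights, converge weakly in $\ell^\infty[0,\tau]$ to
$B\{v(\cdot)\}+\theta m_X(\cdot)$. Here $B$ is standard Brownian motion and
\begin{equation}\label{eq:drift}
m_X(t)=m_0(t)+\int_0^t\omega\,\Cov_u(\psi,\Pi_u\lambda)\,du .
\end{equation}
For a clock effect,
\begin{equation}\label{eq:gain}
m_X(t)-m_0(t)=\int_0^t\omega\,\kappa\,\Var_u(\Pi_u\lambda)\,du .
\end{equation}
This difference is nondecreasing in $t$ and cannot decrease when covariates are added.
If $\psi\ge0$ and $\psi$ is not almost everywhere zero, then $m_0(\tau)>0$.
\end{theorem}

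The statistic $\sqrt n\,\Uh_h(\tau)/\hat\sigma_{\rm unadj}$, with the \emph{unadjusted}
standard error, is therefore asymptotically standard normal under $H_0$. For a clock
effect with $m_0(\tau)>0$, its Pitman efficiency relative to the log-rank test is
\[
\RE_\rs=\{m_X(\tau)/m_0(\tau)\}^2\ge1,
\]
with equality only if $\kappa(t)\Cov_t(X,\lambda)=0$ for almost every $t$.

The reason is as follows. Treatment tilts the composition of the risk set in the
direction $\psi$, while the event rate responds to tilts in the direction $\lambda$.
Balancing removes the part of their covariance that $X$ explains. For a clock effect the
two directions agree, so the removed part is a variance and has a fixed sign. The next
result shows that nothing weaker will do.

\begin{theorem}[Converse]\label{thm:converse}
Assume Condition~\ref{cond}, that $\lambda$ is continuous in $t$, and that
$\Var_t\lambda>0$ on $(0,\tau]$. Then $m_X-m_0$ is nondecreasing for every bounded
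nonconstant scalar function $X$ of $W$ if and only if the treatment has a clock effect.
If the law of $W$ is nonatomic, the same holds with $X$ restricted to binary variables.
\end{theorem}

Thus stratification never lowers the Pitman efficiency of the log-rank test against a
clock effect with $m_0(\tau)>0$, whatever the survival distributions in the strata. For
any other effect and nonatomic $W$, some two-level stratification lowers the drift over
some time interval.

\subsection{Extension to many covariates and learned scores}\label{sec:many}

We now assume equal censoring and drop all conditions on the covariates. The
\emph{blinded data} are $(W_i,T_i,\delta_i)_{i\le n}$. The blinded filtration is
generated by all the $W_i$ and by the failure and censoring histories, without the
treatment labels.

A \emph{plan of size $p$} is an increasing family of subspaces
$V_t\subseteq\mathbb R^n$, predictable for this filtration, that contain the constant
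vector and have dimension at most $p+1$. A fixed covariate matrix is one example.
Another fits any prediction algorithm to the observed blinded data up to a follow-up
time $t_k$ and uses its predictions as an extra column for $t>t_k$. Let $Q_t$ project
onto the vectors that vanish off the risk set and are orthogonal to $V_t$, let $Q_t^0$
be the version with no covariates, and define $\Oh=\Oh(\tau)$ by \eqref{eq:Urs}. Let
$\Ot_i$ be $\Oh_i$ clipped to $[-n^{1/4},n^{1/4}]$, and put
\[
\Gamma_\rs=\frac{\sum_i(A_i-\pi)\Ot_i}{\sqrt q\,\|\Ot\|}\qquad(0/0=0).
\]
Since $\sum_i\Oh_i=0$, the numerator is $n\Uh_\rs(\tau)$ whenever no value is clipped.
Write $\lambda_t$ and $\psi_t$ for the vectors with entries $\lambda(t,W_i)$ and
$\psi(t,W_i)$.

\begin{theorem}[A guarantee uniform over all plans]\label{thm:many}
Assume Condition~\ref{cond} and equal censoring. For all $n$, $p$ and $z$, and every
plan of size $p$, the following hold.
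\begin{enumerate}[label=\textup{(\alph*)}]
\item Under $H_0$, if $p+1\le ny(\tau)/2$, then
$|\Pr(\Gamma_\rs\le z)-\Phi(z)|\le Cn^{-1/4}$.
\item For a clock effect with $m_0(\tau)>0$, and $\theta\ne0$,
\[
\Pr_\theta\{\sgn(\theta)\Gamma_\rs>z\}\ \ge\
\E_\theta\,\Phi\Big(|\theta|\,\frac{m_0(\tau)+\hat g}{\sqrt{v(\tau)}}-z\Big)
-C\Big(\frac pn+n^{-1/4}\Big),
\]
where $\hat g=(q/n)\int_0^\tau\kappa(t)\|(Q_t^0-Q_t)\lambda_t\|^2dt\ge0$.
\end{enumerate}
The constant $C$ depends only on $(K,\tau,\pi)$ and, in \textup{(b)}, on $\theta$ and
$m_0(\tau)$.
\end{theorem}

Replacing $\hat g$ by zero in the first term gives the limiting power of the log-rank
test. Hence no choice of $o(n)$ covariates, however poor, can cost power asymptotically.
Comparing arms on blinded residuals is a standard way to protect the level
\citep{rosenbaum2002}; the new part is the bound on power. A good choice of covariates
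removes all of the attenuation.

\begin{corollary}[Full efficiency]\label{cor:oracle}
In Theorem~\ref{thm:many}, let $\lambda=\lambda_0(t)Z(W)$, $s\equiv1$, $\theta\ne0$ and
$p=o(n)$. Suppose that $n^{-1}\dist^2\{(Z(W_i))_{i\le n},V_t\}\to0$ in probability under
$H_0$ for each $t>0$. Then the power tends to $\Phi(|\theta|\sqrt{v(\tau)}-z)$, the
limiting power of the Cox score test that knows $Z$. If $Z$ is not constant, this
strictly exceeds the limiting power of every test based on an influence function
$(A-\pi)\{O-f(W)\}$ with $\E f^2<\infty$.
\end{corollary}

If $Z$ depends only on observed variables, the hypothesis holds for the first
$p\to\infty$ terms of any basis with dense span in $L^2$ of those variables. It also
holds if a learner that is consistent for $Z$ in empirical $L^2$, up to scale, is
refitted at the times $2^{-k}\tau$, $k\le\log n$. No convergence rate or cross-fitting
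is needed. If the learner is inconsistent, Theorem~\ref{thm:many} still applies.

\begin{proposition}[The term $p/n$ is sharp]\label{prop:sharp}
In Theorem~\ref{thm:many}, let $\lambda=\lambda(t)$ be free of $W$, $s\equiv1$ and
$\theta\ne0$. Balance $p$ fixed covariates that have a joint density, with
$p/n\to\rho<y(\tau)$. Then the power tends to
$\Phi(|\theta|\sqrt{q\{D-\rho\Lambda(\tau)\}}-z)$, where
$\Lambda(\tau)=\int_0^\tau\lambda\,dt$.
\end{proposition}

Each useless covariate thus costs $\Lambda(\tau)$ events in this model.

\section{Practical Recommendations}\label{sec:practice}

\subsection{Prognostic strength and the choice of route}

\citet{zhang2026} quantify the gain from baseline balancing in a Cox model with weak
covariates. The two routes can be compared directly in that model.

\begin{proposition}[Comparison with baseline balancing]\label{prop:local}
Let $X$ be bounded and centered, $\lambda=\lambda_0(t)\exp(\eta^\top X)$ and $s\equiv1$,
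with censoring independent of $(A,W)$. Let $H$ have the law of $\int_0^T\lambda_0\,dt$
at $\eta=0$. As $\eta\to0$,
\[
\RE_{\rm aug}-1=\E(H)\,\eta^\top\Sigma_X\eta+O(\|\eta\|^3),\qquad
\RE_\rs-1=\frac{\E(H^2)}{\E(H)}\,\eta^\top\Sigma_X\eta+O(\|\eta\|^3).
\]
\end{proposition}

The ratio of the leading terms is $\E(H^2)/(\E H)^2>1$. It is close to one when events
are rare and all subjects have similar follow-up, and it tends to two as follow-up
becomes complete. Risk-set balancing is therefore most attractive when many subjects
have an event. It is not uniformly better: against a purely additive effect,
$\RE_\rs=1\le\RE_{\rm aug}$.

\subsection{Variance estimation and interim monitoring}

The analytic variance of the augmented test subtracts an estimated gain and tends to be
too small in small samples \citep{zhang2026,krotka2026}. Here no gain has to be
estimated. Under $H_0$ and equal censoring, Lemma~\ref{lem:orth} shows that
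$n\Uh_\rs(\tau)$ has, given the blinded data, mean zero and variance exactly
\[
q\sum_{\text{events}}(1-\text{leverage of the failing subject in its risk set}).
\]

Standard monitoring boundaries also remain valid. Let entry times $E_i$ be identically
distributed and independent of each other and of everything else. Suppose that analysis
$k$ takes place at calendar time $c_k$ with horizon $\tau_k\le\tau$. Both are
nondecreasing in $k$, and $\Pr(c_k-E\ge\tau_k)>0$. Put $F_k=\min\{(c_k-E)^+,\tau_k\}$.

\begin{corollary}[Independent increments]\label{cor:seq}
In the setting of Theorem~\ref{thm:gain}, the scores $\sqrt n\,\Uh_h$ from finitely many
analyses are jointly asymptotically normal, with means $\theta\,\E m_X(F_k)$ and
covariances $\E v(F_{\min(k,l)})$.
\end{corollary}

These covariances are those of the unadjusted scores. A one-sided group sequential
log-rank design can thus keep its boundaries, and it loses no limiting power against
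clock effects. By Theorem~\ref{thm:gain}, the same is true of one-sided log-rank tests
with nonnegative time weights of bounded variation, and of maxima of finitely many such
tests.

\section{A Worked Example}\label{sec:example}

Let the hazard be $Ze^{\varepsilon A}$, where $Z$ is gamma distributed with shape
$1/\nu$ and unit rate. Balance $X=Z$, and censor only at $\tau$. We evaluate
\eqref{eq:m0}, \eqref{eq:REaug} and \eqref{eq:gain} at this law, which is a limit of
truncated laws satisfying Condition~\ref{cond}. Here $y(t)=(1+t)^{-1/\nu}$,
$\E_tZ=\nu^{-1}(1+t)^{-1}$ and $\Var_tZ=\nu^{-1}(1+t)^{-2}$. It follows that
$m_X(\tau)=qD$ and $m_0(\tau)/q=c_X=J$, where $J=\{1-(1-D)^{1+\nu}\}/(1+\nu)$. Hence
\[
\RE_{\rm aug}=\frac{D}{D-\nu J^2},\qquad \RE_\rs=\frac{D^2}{J^2}.
\]
Table~\ref{tab} gives some values. The example is favorable to risk-set balancing,
because the hazard is linear in $X$.

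\begin{table}[htbp]
\centering
\caption{Pitman efficiency relative to the unadjusted log-rank test.}\label{tab}
\begin{tabular}{llcccc}
\toprule
 & Balancing & $D=0.25$ & $D=0.50$ & $D=0.75$ & $D\to1$\\
\midrule
$\nu=0.5$ & At baseline & 1.12 & 1.23 & 1.29 & 1.29\\
 & In every risk set & 1.14 & 1.35 & 1.65 & 2.25\\
\addlinespace
$\nu=1$ & At baseline & 1.24 & 1.39 & 1.41 & 1.33\\
 & In every risk set & 1.31 & 1.78 & 2.56 & 4.00\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

The time at which balance is imposed determines what the weights do. At baseline they
remove chance imbalance, which lowers the variance and leaves the drift unchanged. In
every risk set they also remove the imbalance that an effective treatment creates. For
a clock effect this raises the drift and leaves the variance unchanged.

The results have several limitations. The test is valid for the conditional null. If
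effects of opposite sign cancel in the marginal survival curves, \eqref{eq:drift} can be
nonzero, so baseline balancing remains the right tool when the marginal null or the
marginal hazard ratio is the target. The power guarantees concern local alternatives,
and we make no claim about fixed ones. We have assumed simple randomization throughout
and equal censoring in Section~\ref{sec:many}. Finally, we have not optimized the
constants in Theorem~\ref{thm:many} or studied small-sample power by simulation.

\newpage
\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{theorem}{0}\renewcommand{\thetheorem}{S\arabic{theorem}}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\part*{Supplementary Material}

Write $\lambda_i(t)=\lambda(t,W_i)$, and similarly $s_i$ and $\psi_i$. Under $H_0$, the
processes $M_i=N_i-\int_0^\cdot Y_i\lambda_i\,du$ are orthogonal martingales for the
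blinded filtration, and also for the \emph{full filtration}, which adds the treatment
labels. Put $S_i(t)=\int_0^ts_i\,dM_i$ and $S_i=S_i(\tau)$. These variables are bounded,
and
\begin{equation}\label{eq:S}
S_i(t-)=-\psi_i(t)\quad\text{on }\{Y_i(t)=1\}.
\end{equation}
The likelihood ratio of the alternative to the null for a treated subject is
\begin{equation}\label{eq:L}
\begin{aligned}
L_i&=\{1+(\varepsilon s+\varepsilon^2r_\varepsilon)(T_i,W_i)\}^{\delta_i}
\exp\Big\{-\int_0^{T_i}\lambda_i(u)(\varepsilon s+\varepsilon^2r_\varepsilon)(u,W_i)\,du\Big\}\\
&=1+\varepsilon S_i+O(\varepsilon^2),
\end{aligned}
\end{equation}
with a uniform remainder. Since $\E(L_i\mid A_i=1)=1$ and $\E(S_i\mid A_i=1)=0$, the
log-likelihood ratio of the trial is
\begin{equation}\label{eq:LAN}
\varepsilon\sum_iA_iS_i-\tfrac12\theta^2\E(AS^2)+o_p(1).
\end{equation}
The alternatives are therefore contiguous, and $o_p$ statements need only be proved
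under $H_0$.

\section{Equivalence and gain for fixed covariates}

\paragraph{Roadmap.} Step 1 expands the weights. Step 2 reduces the weighted score to
$\Uh_\rs$, and $\Uh_\rs$ to an independent sum. Step 3 computes the covariance and drift
of this sum. Step 4 proves the converse and the results of Section~\ref{sec:practice}.

\subsection{Step 1 -- Weight expansions}

Let $\Sh_j(t)$ be the covariance of $X$ among the subjects at risk in arm $j$, and put
$\Delta=\Xb_1-\Xb_0$. For bounded $f$, the class $\{Y(t)f(A,X):t\le\tau\}$ is Donsker.
Condition~\ref{cond} bounds $y$, $\mu$ and $1-\mu$ away from zero and gives
$\Var_tX\succeq c\Sigma_X$ for some $c>0$. As $A$ and $X$ are independent in each risk
set, we have, under $H_0$ and uniformly in $t$,
\begin{equation}\label{eq:unif}
R-\mu,\quad \Xb_j-\E_tX,\quad \Sh_j-\Var_tX,\quad \Sh-\Var_tX\ =\ O_p(n^{-1/2}).
\end{equation}
Note also that $\Xb-\Xb_{A_i}=-(A_i-R)\Delta$.

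\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Put $d_j=\Xb-\Xb_j$. Without the sign constraint, the SBW solution is
$1+(X_i-\Xb_j)^\top\Sh_j^{-1}d_j$. This is $1+O_p(n^{-1/2})$ uniformly, so it also solves
the constrained problem with probability tending to one.

The EB solution is $\exp\{\gamma^\top(X_i-\Xb_j)-F(\gamma)\}$, where $F$ normalizes the
weights and $\gamma$ minimizes $F(\gamma)-\gamma^\top d_j$. At zero this criterion has
gradient $-d_j$ and Hessian $\Sh_j$. For IPW, the average negative log-likelihood has
gradient $-R(1-R)\Delta$ and Hessian $R(1-R)\Sh$ at zero. Both criteria are convex and
have uniformly bounded third derivatives. With probability tending to one, each
therefore exceeds its value at zero on a sphere whose radius is a fixed multiple of the
norm of its gradient, unless zero is already the minimizer. So the minimizers exist and
are $O_p(n^{-1/2})$, uniformly in $t$. Expanding the gradients gives
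$\gamma=\Sh_j^{-1}d_j+O_p(n^{-1})$ for EB and $\gamma=\Sh^{-1}\Delta+O_p(n^{-1})$ for IPW.

Up to $O(\|\gamma\|^2)$, the corresponding weights are $1+\gamma^\top(X_i-\Xb_j)$ and
$1-(A_i-R)\gamma^\top(X_i-\Xb)$. By \eqref{eq:unif}, all three schemes satisfy
\eqref{eq:regular} with remainder $O_p(n^{-1})$.
\end{proof}

\subsection{Step 2 -- Linearization}

\begin{lemma}\label{lem:neg}
Let $f_i(t)$ and $k_i(t)$ be fixed bounded functions of $(t,A_i,W_i)$, the first
vector-valued, with $\E\{Y_if_i(\lambda_i-k_i)\}=0$ at every $t$. Let $\gamma_n$ be
predictable for the full filtration, with $\sup_t\|\gamma_n(t)\|=O_p(n^{-1/2})$. Then,
under $H_0$,
\[
\sup_{t\le\tau}\Big|\frac1n\sum_i\int_0^t\gamma_n^\top f_i\,(dN_i-Y_ik_i\,du)\Big|
=O_p(n^{-1}).
\]
\end{lemma}

\begin{proof}
Set $\gamma_n(t)$ to zero wherever its norm exceeds $bn^{-1/2}$. For large $b$ this
changes nothing outside an event of small probability. Write
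$dN_i-Y_ik_i\,du=dM_i+Y_i(\lambda_i-k_i)\,du$. The martingale part has variance
$O(b^2n^{-2})$, and Doob's inequality applies. The other part is at most
$bn^{-1/2}\int_0^\tau\|n^{-1}\sum_iY_if_i(\lambda_i-k_i)\|\,du$, whose mean is
$O(bn^{-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bridge}]
Within each arm, the linear term of \eqref{eq:regular} has average $O_p(n^{-1})$. Hence
$R^{(h)}-R=o_p(n^{-1/2})$ uniformly. Put $x_i=(X_i-\Xb)^\top\Sh^{-1}\Delta$. For subjects
at risk,
\begin{align*}
h_i(A_i-R^{(h)})&=A_i-R-(A_i-R)^2x_i+o_p(n^{-1/2}),\\
(Q_tA)_i&=A_i-R-R(1-R)x_i .
\end{align*}
The second line holds because the risk-set covariance of $X$ and $A$ is $R(1-R)\Delta$.
Now $(A_i-R)^2-R(1-R)=(1-2R)(A_i-R)$. By \eqref{eq:unif}, uniformly in $t$,
\[
\Uh_h(t)-\Uh_\rs(t)
=-\frac1n\sum_i\int_0^t(1-2R)\Delta^\top\Sh^{-1}(A_i-\mu)(X_i-\E_uX)\,dN_i+o_p(n^{-1/2}).
\]
Apply Lemma~\ref{lem:neg} with $f_i=(A_i-\mu)(X_i-\E_tX)$ and $k_i=0$. Its mean-zero
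condition holds because $A$ and $W$ are independent in the risk set.
\end{proof}

Let $\ell_i(t)=(\Pi_t\lambda)(W_i)$. It is bounded and affine in $X_i$, so
$\sum_i(Q_tA)_i\ell_i(t)=0$. We may therefore replace $dN_i$ by $dN_i-Y_i\ell_i\,du$ in
$\Uh_\rs$. On the risk set, $(Q_tA)_i=A_i-\mu-\gamma_n^\top(1,X_i^\top)^\top$, where
$\gamma_n$ is predictable and uniformly $O_p(n^{-1/2})$. Lemma~\ref{lem:neg}, with
$f_i=(1,X_i^\top)^\top$ and $k_i=\ell_i$, gives, uniformly in $t$,
\begin{equation}\label{eq:IF}
\Uh_\rs(t)=\frac1n\sum_i\phi_i(t)+O_p(n^{-1}),\qquad
\phi_i(t)=\int_0^t(A_i-\mu)(dN_i-Y_i\ell_i\,du).
\end{equation}

\subsection{Step 3 -- Covariance and drift}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
\textbf{Null law.} The process $\phi$ is a difference of two uniformly bounded
nondecreasing processes, so $\{\phi(t):t\le\tau\}$ is a Donsker class
\citep[Example~2.11.16]{vdvw1996}. For bounded predictable $H$,
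\begin{equation}\label{eq:H}
\E\int_0^tH\,d\phi=\int_0^t\E\{HY(A-\mu)(\lambda-\ell)\}\,du .
\end{equation}
Suppose that on $\{Y(u)=1\}$, $H(u)$ is affine in $X$ with coefficients depending on
$(u,A)$. Then \eqref{eq:H} vanishes, because in the risk set $A$ is independent of $W$
and $\lambda-\ell$ is orthogonal to $(1,X)$. A subject at risk at $u$ has
$\phi(r)=-\int_0^r(A-\mu)\ell$ for all $r<u$, which is of this form. Taking $H=1$,
$H(u)=\phi(r)\mathbf 1\{u>r\}$ and $H(u)=\phi(u-)$ in turn, we find that $\phi$ has mean
zero, has uncorrelated increments, and satisfies
\[
\E\phi(t)^2=2\E\int_0^t\phi(u-)\,d\phi+\E\int_0^t(A-\mu)^2dN=v(t).
\]

\textbf{Drift.} By \eqref{eq:LAN} and Le Cam's third lemma, the limit under the
alternative is shifted by $\theta\E\{\phi(t)AS\}=\theta\E\{\phi(t)AS(t)\}$. Integrate by
parts. The term $\int A\phi(u-)\,dS$ has mean zero. Using \eqref{eq:S}, \eqref{eq:H} and
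$\E\{A(A-\mu)\mid Y=1\}=\mu(1-\mu)$, we obtain
\begin{align*}
\E\{\phi(t)AS(t)\}&=\E\int_0^tA(A-\mu)s\,dN+\E\int_0^tAS(u-)\,d\phi\\
&=\int_0^t\omega\big[\E_u(\lambda s)-\E_u\{\psi(\lambda-\Pi_u\lambda)\}\big]du .
\end{align*}
With no covariates this is $m_0(t)$, and subtraction gives \eqref{eq:drift}. Under
\eqref{eq:clock},
$\Cov_u(\psi,\Pi_u\lambda)=\kappa\Cov_u(\lambda,\Pi_u\lambda)=\kappa\Var_u(\Pi_u\lambda)$.
This is nonnegative and cannot decrease when the range of $\Pi_u$ is enlarged.
Theorem~\ref{thm:bridge} transfers the limit to $\Uh_h$.

\textbf{Sign of $m_0$.} Let $\Lambda(t,W)=\int_0^t\lambda\,du$ and
$\bar g=q/\{\pi/g_0+(1-\pi)/g_1\}$. Then $\omega\E_tf=\bar g\,\E(Ge^{-\Lambda}f)$ for
bounded $f$, so
\[
m_0(\tau)=\E\int_0^\tau\bar gG\,d(e^{-\Lambda}\psi)
+\int_0^\tau\omega\,\E_u\psi\,\E_u\lambda\,du .
\]
The function $\bar gG$ is nonnegative and nonincreasing, and $e^{-\Lambda}\psi$ is
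nonnegative and starts at zero. Integration by parts shows that the first term is
nonnegative. The second is positive.
\end{proof}

\subsection{Step 4 -- The converse and two consequences}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Sufficiency follows from \eqref{eq:gain}. For necessity, the integrand in
\eqref{eq:drift} for scalar $X$ is $\omega\Cov_t(X,\psi)\Cov_t(X,\lambda)/\Var_tX$. It is
left-continuous and almost everywhere nonnegative. Hence
$\Cov_t(X,\psi)\Cov_t(X,\lambda)\ge0$ for every $t\in(0,\tau]$ and every admissible $X$.

Fix $t$. If $\Var_t\psi=0$, take $\kappa(t)=0$. Otherwise let $\psi^\circ$ and
$\lambda^\circ$ be $\psi$ and $\lambda$ standardized under $\E_t$, and let $c$ be their
correlation. If $c<1$, then $X=\psi^\circ-\lambda^\circ$ is bounded and nonconstant, and
\[
\Cov_t(X,\psi^\circ)\Cov_t(X,\lambda^\circ)=-(1-c)^2<0,
\]
a contradiction. So $c=1$, which is \eqref{eq:clock}. In the nonatomic case, rescale this
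$X$ affinely into $[0,1]$. Lyapunov's convexity theorem gives an indicator with the same
integrals against $1$, $\psi^\circ$ and $\lambda^\circ$, and that indicator yields the
same contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $\Lambda_0(t)=\int_0^t\lambda_0\,du$, and let $y_0$ be $y$ at $\eta=0$. The risk-set
law has density $1+O(\|\eta\|)$ with respect to the baseline law, and
$\lambda=\lambda_0\{1+\eta^\top X+O(\|\eta\|^2)\}$. Therefore
\[
\Cov_t(X,\lambda)=\lambda_0\Sigma_X\eta+O(\|\eta\|^2),\qquad
\Var_t(\Pi_t\lambda)=\lambda_0^2\,\eta^\top\Sigma_X\eta+O(\|\eta\|^3).
\]
Moreover $\kappa=\Lambda_0/\lambda_0$, $\omega=qy$, $\int y_0\,d\Lambda_0=\E H$ and
$2\int y_0\Lambda_0\,d\Lambda_0=\E H^2$. Both $D$ and $m_0(\tau)/q$ equal
$\E H+O(\|\eta\|)$. Substitute in \eqref{eq:REaug} and \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:seq}]
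At analysis $k$, both $g_j(t)$ are multiplied by $\Pr(F_k\ge t)$. This preserves
Condition~\ref{cond} on $[0,\tau_k]$ and changes neither $\mu$ nor $\ell$. By
\eqref{eq:IF}, the influence function is $\phi(F_k)$. The $F_k$ are nondecreasing in $k$
and independent of $(\phi,AS)$. Condition on them and use the moments found in Step 3;
the central limit theorem and Le Cam's third lemma finish the proof.
\end{proof}

\section{Arbitrary covariate plans}

\paragraph{Roadmap.} Step 1 computes the length of $\Oh$ exactly. Step 2 computes its
inner product with $S=(S_1,\dots,S_n)^\top$. Step 3 shows that these two quantities
determine the power, and Step 4 combines them. No regression coefficient has to converge,
which is why the covariates can be arbitrary. Constants $c,C>0$ may change from line to
line and never depend on $n$, $p$ or the plan.

\subsection{Step 1 -- An exact identity}

The following is the orthogonality of recursive residuals \citep{brown1975}, applied to
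shrinking risk sets.

\begin{lemma}\label{lem:orth}
If subject $i_k$ fails at $t_k$, with $t_1<t_2<\cdots$, then
$\|\Oh(t)\|^2=\sum_{k:t_k\le t}(Q_{t_k})_{i_ki_k}\le\sum_i\delta_i\le n$.
\end{lemma}

\begin{proof}
Let $e_i$ be the $i$th unit vector, so that $\Oh(t)=\sum_{t_k\le t}Q_{t_k}e_{i_k}$. The
range of $Q_t$ decreases in $t$. For $k<l$ we thus have
$Q_{t_l}Q_{t_k}e_{i_k}=Q_{t_l}e_{i_k}=0$, because subject $i_k$ is not at risk at $t_l$.
The summands are therefore orthogonal, and $\|Q_te_i\|^2=(Q_t)_{ii}\le1$.
\end{proof}

Since the $S_i$ are bounded, clipping has a small effect:
\begin{equation}\label{eq:clip}
\|\Ot\|\le\|\Oh\|,\qquad
|(\Oh-\Ot)^\top S|\le Cn^{-1/4}\|\Oh\|^2\le Cn^{3/4}.
\end{equation}

\subsection{Step 2 -- The inner product with the score}

\begin{lemma}\label{lem:inner}
Under $H_0$, for any direction $s$ with $|s|\le K$,
\[
\Oh^\top S=\int_0^\tau\Big\{\sum_i(Q_t)_{ii}\lambda_is_i-\psi_t^\top Q_t\lambda_t\Big\}dt
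+\zeta,\qquad \E\zeta^2\le Cn .
\]
\end{lemma}

\begin{proof}
When subject $i$ fails, $\Oh$ jumps by $Q_te_i$ and $S(\cdot)$ jumps by $s_ie_i$. By
\eqref{eq:S}, $Q_tS(t-)=-Q_t\psi_t$. Integration by parts gives
\[
\Oh^\top S=\sum_i\int_0^\tau\Oh_i(t-)s_i\,dM_i
+\sum_i\int_0^\tau\{(Q_t)_{ii}s_i-(Q_t\psi_t)_i\}\,dN_i .
\]
Substituting $dN_i=dM_i+Y_i\lambda_i\,dt$ yields the stated formula, with
\[
\zeta=\sum_i\int_0^\tau\{\Oh_i(t-)s_i+(Q_t)_{ii}s_i-(Q_t\psi_t)_i\}\,dM_i .
\]
The integrands are predictable. Their squares sum to at most $Cn$, by
Lemma~\ref{lem:orth} and $\|Q_t\psi_t\|\le\|\psi_t\|$. The martingale isometry completes
the proof.
\end{proof}

\subsection{Step 3 -- Conditioning on the blinded data}

\begin{lemma}\label{lem:BE}
Let $\mathcal B$ denote the blinded data, and put $\Xi=(q/n)^{1/2}\,\Ot^\top S/\|\Ot\|$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item Every function $\xi$ of $\mathcal B$ satisfies $\E_\theta|\xi|\le C(\E\xi^2)^{1/2}$.
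\item On $\{\|\Ot\|\ge c\sqrt n\}$,
$\ \sup_z|\Pr_\theta(\Gamma_\rs\le z\mid\mathcal B)-\Phi(z-\theta\Xi)|\le Cn^{-1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under equal censoring, the likelihood ratio of $\mathcal B$ is $\prod_i(1-\pi+\pi L_i)$.
By \eqref{eq:L}, its second moment under $H_0$ is $(1+\pi^2\Var L_1)^n\le C$. The
Cauchy--Schwarz inequality gives (a).

Given $\mathcal B$, the $A_i$ are independent, with success probabilities
\[
\frac{\pi L_i}{1-\pi+\pi L_i}=\pi+\varepsilon qS_i+O(n^{-1}).
\]
As $\sum_i|\Ot_i|\le\sqrt n\|\Ot\|$, the conditional mean of $\Gamma_\rs$ is
$\theta\Xi+O(n^{-1/2})$. Its conditional variance is $1+O(n^{-1/2})$. The third absolute
central moments of its summands add up to at most
$C\max_i|\Ot_i|/\|\Ot\|\le Cn^{-1/4}$. The Berry--Esseen theorem gives (b).
\end{proof}

Since $\|S\|\le C\sqrt n$, a bound $\Ot^\top S\ge cn$ is enough to apply part (b).

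\subsection{Step 4 -- Level and power}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
We may assume that $n$ exceeds a constant, by enlarging $C$.

\textbf{(a)} The null distribution does not involve $s$, so we may take $s=1/\lambda$.
Then $\psi_t$ is a constant vector, and Lemma~\ref{lem:inner} gives
\[
\Oh^\top S=\int_0^\tau\tr Q_t\,dt+\zeta\ge\tau\{n\Yb(\tau)-p-1\}+\zeta .
\]
We have $y(\tau)\ge e^{-K\tau}/K$. By Chebyshev's inequality and \eqref{eq:clip},
$\Ot^\top S\ge cn$ outside an event of probability at most $C/n$. Apply
Lemma~\ref{lem:BE}(b) with $\theta=0$.

\textbf{(b)} The matrix $Q_t^0-Q_t$ is an orthogonal projection of rank at most $p$ that
annihilates constants. With \eqref{eq:clock}, this gives
\begin{equation}\label{eq:key}
\Big|\sum_i(Q_t^0-Q_t)_{ii}\lambda_is_i\Big|\le K^2p,\qquad
\psi_t^\top(Q_t^0-Q_t)\lambda_t=\kappa(t)\|(Q_t^0-Q_t)\lambda_t\|^2 .
\end{equation}
The second identity also shows that $\hat g\le C$. Next, uniformly in $t$,
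\begin{equation}\label{eq:Q0}
\frac1n\sum_i(Q_t^0)_{ii}\lambda_is_i-y\,\E_t(\lambda s)\qquad\text{and}\qquad
\frac1n\psi_t^\top Q_t^0\lambda_t-y\,\Cov_t(\psi,\lambda)
\end{equation}
have second moments at most $C/n$ under $H_0$. Indeed, up to $O(n^{-1})$ they are built
from averages of bounded independent variables. The only nonlinear term has the form
$x_1x_2/x_3$ with $x_3=\Yb(t)$, and this map is Lipschitz on the cone
$|x_1|,|x_2|\le Cx_3$.

Put $b_n=p/n+n^{-1/4}$ and recall that $\omega=qy$. Lemmas~\ref{lem:orth} and
\ref{lem:inner}, with \eqref{eq:clip}--\eqref{eq:Q0}, give
\[
\frac qn\Ot^\top S\ge m_0(\tau)+\hat g-Cb_n-|\xi_1|,\qquad
\frac qn\|\Ot\|^2\le\frac qn\sum_i\delta_i=v(\tau)+\xi_2,
\]
where $\E\xi_1^2+\E\xi_2^2\le C/n$. By Lemma~\ref{lem:BE}(a) and Markov's inequality,
$|\xi_1|+|\xi_2|\le n^{-1/4}$ outside an event of $\Pr_\theta$-probability at most
$Cn^{-1/4}$. We may assume that $b_n$ is below a small constant, since otherwise the claim
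is trivial. Outside the exceptional event we then have $\Ot^\top S\ge cn$ and
\begin{equation}\label{eq:Xi}
\Xi=\frac{(q/n)\Ot^\top S}{\{(q/n)\|\Ot\|^2\}^{1/2}}
\ge\frac{m_0(\tau)+\hat g}{\sqrt{v(\tau)}}-Cb_n .
\end{equation}
Apply Lemma~\ref{lem:BE}(b), use that $\Phi$ is increasing and Lipschitz, and take
expectations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
This is a clock effect, and $m_0(\tau)>0$ because $\psi>0$ for $t>0$. Since
$\|Q_t\lambda_t\|\le\dist(\lambda_t,V_t)$, bounded convergence gives
$n^{-1}\int\psi_t^\top Q_t\lambda_t\,dt\to0$ in probability. By \eqref{eq:key} and
\eqref{eq:Q0},
\[
\hat g\to\int_0^\tau\omega\,\Cov_t(\psi,\lambda)\,dt=v(\tau)-m_0(\tau).
\]
Thus \eqref{eq:Xi} gives $\Xi\ge\sqrt{v(\tau)}-o_p(1)$. Conversely,
$\Xi^2\le q\|S\|^2/n\to v(\tau)$. Lemma~\ref{lem:BE} gives the limiting power. The Cox
score that knows $Z$ has influence function $(A-\pi)M(\tau)$, with variance $v(\tau)$ and
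drift $\theta v(\tau)$, so it has the same limiting power.

By Le Cam's third lemma, the influence function $(A-\pi)(O-f)$ has standardized drift
\[
\theta\sqrt q\;\frac{\E\{(O-f)M(\tau)\}}{\{\E(O-f)^2\}^{1/2}} .
\]
Its absolute value is at most $|\theta|\sqrt{v(\tau)}$, with equality only if
$O-f(W)=\alpha M(\tau)$ almost surely for a constant $\alpha$. Given $W$, observed
failure times have positive density on $(0,\tau)$. Differentiating this identity in $T$
on $\{\delta=1\}$ gives $\E_t\lambda=\alpha\lambda_0(t)Z(W)$ for almost every $t$, so $Z$
is constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The covariate vectors are almost surely in general position. With probability tending to
one, $\tr Q_t=n\Yb(t)-p-1$ for all $t\le\tau$. Also $Q_t\lambda_t=0$. By
Lemmas~\ref{lem:orth} and \ref{lem:inner}, both
$\|\Oh\|^2=\sum_i\int(Q_t)_{ii}\,dN_i$ and $\Oh^\top S$ equal
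\[
\int_0^\tau\lambda\tr Q_t\,dt+O_p(\sqrt n)=n\{D-\rho\Lambda(\tau)\}+o_p(n),
\]
and $D-\rho\Lambda(\tau)=\int_0^\tau(y-\rho)\lambda\,dt>0$. Each coordinate of
$\Oh(\cdot)=\int_0^\cdot Q_t\,dM$ is a martingale with jumps bounded by one and
predictable variation at most $K\tau$. Rosenthal's inequality gives $\E\Oh_i^4\le C$, so
$\E(\|\Oh\|^2-\|\Ot\|^2)\le n^{-1/2}\sum_i\E\Oh_i^4\le C\sqrt n$. With \eqref{eq:clip},
$\Xi\to\sqrt{q\{D-\rho\Lambda(\tau)\}}$ in probability, and Lemma~\ref{lem:BE} applies.
\end{proof}

\end{document}
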